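# The Price of Dropping Positivity in Incremental Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an incremental propensity score policy is identified without positivity. We determine when the best such policy can be learned at every fixed distribution, and what is lost when it cannot. Outcomes lie in $[0,1]$, the covariate law is atomless, and our lower bounds hold for propensity scores that are continuous but otherwise unrestricted. Suppose positivity fails for at most a fraction $\bar\kappa\le 1/2$ of the population. For every Glivenko–Cantelli class containing the constant odds multipliers, including the log-linear class, the optimal worst-case limit of the expected regret is exactly $\bar\kappa/4$. It rises to $\bar\kappa$ among learners that are consistent under positivity. For a known covariate law, we characterize all classes that admit a consistent learner. A Glivenko–Cantelli class does so exactly when its log-multipliers are uniformly bounded in probability. The unrestricted class does so too, but a budget or parity constraint can destroy this property. Our upper bounds come from a randomized trimming procedure, which becomes consistent if any convergence rate for the propensity score estimator is known.

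## 1 Introduction

Methods for learning treatment policies from observational data usually require every individual to have some chance of receiving each treatment. Kennedy (2019) avoids this positivity assumption by multiplying the observed odds of treatment by a constant $\delta$. Zhao, Chambaz, Josse and Yang (2023) let $\delta$ depend on covariates and propose to learn it from data.

Theorem 4 of Zhao et al. gives vanishing regret for Glivenko–Cantelli policy classes. It assumes uniformly consistent nuisance estimators, with no rate, and a scaling condition used to handle constraints. Its proof also invokes a boundedness condition on $\delta$. Their experiments, however, use the unbounded class $\delta(x)=\exp(\beta_0+\beta^\top x)$. Large multipliers matter because they allow an incremental policy to approach a deterministic rule. We ask how far the consistency guarantee extends, for any learner.

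Several works study related limits. Khan and Tamer (2010) show that limited overlap can rule out root-$n$ estimation. Schindl et al. (2024) prove a minimax lower bound for evaluating tilts of a continuous exposure, which grows with the tilt. Jin et al. (2022) obtain minimax regret without uniform overlap when the propensity score is known. Luedtke and Chambaz (2017) study regret at a fixed distribution under strong positivity. Hanneke and Moran (2026) classify fixed-distribution rates in agnostic classification, where a consistent learner always exists. Manski (2007) derives the limiting minimax regret when missing outcomes leave the value unidentified.

The cited lower bounds for identified problems do not exclude consistency at each distribution. In our results the value is identified and the distribution stays fixed as $n\to\infty$, yet the regret does not vanish. In the setting of the abstract, we prove the following.

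1. For the log-linear class and other Glivenko–Cantelli classes containing the constants, the worst limiting regrets $r_0$ with positivity and $r_1$ without it have the exact frontier $\sqrt{r_0}+\sqrt{r_1}=\sqrt{\bar\kappa}$.
2. Randomized trimming converts any forecast of the fraction violating positivity into a regret guarantee. For the class of multipliers that ignore one of two uniform covariates, these guarantees describe every attainable continuous regret profile on $[0,\bar\kappa]$.
3. For a known covariate law, one condition characterizes the classes that can be learned consistently. Whenever it holds, the outcome regression plug-in learner is consistent.

The lower bounds combine a Baire category argument, in the tradition of Le Cam and Schwartz (1960), with randomization over fine partitions, as in Devroye and Györfi (1990) and Robins and Ritov (1997). Trimming is standard (Crump et al., 2009). To our knowledge, the exact regret bounds and the characterization are new.

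Section 2 sets out the framework. Section 3 gives the learner and its guarantee. Section 4 contains the lower bounds and the characterization, and Section 5 discusses their scope. Proofs are in the Supplementary Material.

## 2 Statistical Framework

We observe $n$ independent copies of $O=(X,A,Y)\sim P$. The covariates $X\in\mathcal X=[0,1]^p$ have law $Q$, the treatment $A$ is binary, and the potential outcomes $Y(0),Y(1)$ lie in $[0,1]$. Write
$$\pi(x)=P(A=1\mid X=x),\qquad \mu_a(x)=E[Y(a)\mid X=x],\qquad \tau=\mu_1-\mu_0 .$$

### 2.1 Causal Assumptions

**Assumption 1 (Consistency).** $Y=Y(A)$.

**Assumption 2 (Unconfoundedness).** Given $X$, each $Y(a)$ is independent of $A$.

Let $\mathcal M(Q)$ contain all distributions with covariate law $Q$ that satisfy these assumptions. Define the overlap score, the overlap region and the *violation mass* by
$$o=\min(\pi,1-\pi),\qquad U=\{o>0\},\qquad \kappa(P)=1-Q(U).$$

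For measurable $\pi:\mathcal X\to[0,1]$ and $\tau:\mathcal X\to[-1,1]$, let $P_{\pi,\tau}\in\mathcal M(Q)$ have propensity score $\pi$ and binary outcomes with $\mu_1=(1+\tau)/2$ and $\mu_0=(1-\tau)/2$. Let $\mathcal M_c(Q)$ consist of the $P_{\pi,\tau}$ with $\pi$ and $\tau$ continuous.

### 2.2 Incremental Propensity Score Policies

A *tilt* is a measurable function $g=\log\delta:\mathcal X\to\mathbb R$. It defines the policy
$$d_g(x)=q(\pi(x),g(x)),\qquad q(u,t)=\frac{ue^t}{ue^t+1-u}.$$
Put $\sigma(t)=q(1/2,t)=\operatorname{expit}(t)$ and $W_B(g)=\int_B\tau\, q(\pi,g)\,dQ$. The value of $d_g$ is $V(g)=E[Y(0)]+W_{\mathcal X}(g)$.

Tilts have no effect outside $U$. The regret within a nonempty class $\mathcal G$ is therefore
$$R_P(g)=\sup_{h\in\mathcal G}V(h)-V(g)=\sup_{h\in\mathcal G}W_U(h)-W_U(g)\in[0,1],$$
which is identified. As in Zhao et al. (2023), a learned tilt is evaluated with the true propensity score.

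A *learner* is a sequence of possibly randomized rules returning $\hat g_n\in\mathcal G$, measurable for the topology of convergence in $Q$-probability. Its *limiting regret* is
$$\bar R(P)=\limsup_{n\to\infty}E_P R_P(\hat g_n).$$
It is *consistent* at $P$ if $\bar R(P)=0$. Maximizations below are taken over a countable dense subclass of $\mathcal G$, such as rational coefficients for log-linear tilts.

We call $\mathcal G$ a *GC class* if $\{\sigma(g):g\in\mathcal G\}$ is $Q$-Glivenko–Cantelli. This is the condition of Zhao et al. at $\pi\equiv1/2$. The log-linear class $\{\beta_0+\beta^\top x\}$ is VC-subgraph, so it is GC for every $Q$.

## 3 From Trimmed Policy Evaluation to Learning

Our learner orders units by estimated overlap and randomizes over how many to discard. Its input is a *forecast* of $\kappa(P)$, meaning a measurable function $\phi:[0,1]\to[0,1]$, such as a distribution function. Define
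$$S(\phi,u)=\int_0^u\phi(t)^2\,dt+\int_u^1\{1-\phi(t)\}^2\,dt .$$
For a distribution function $\phi$, this is the continuous ranked probability score (Gneiting and Raftery, 2007).

**Nuisance estimation.** On the first half of the sample, fit $\hat\pi\in[0,1]$ and $\hat\tau\in[-1,1]$ such that, for an independent $X\sim Q$,
$$|\hat\pi(X)-\pi(X)|+|\hat\tau(X)-\tau(X)|\,1_U(X)=o_p(1). \tag{1}$$
This is possible at every $P$. Nearest-neighbor regression with $k\to\infty$, $k/n\to0$ and suitable tie-breaking is $L_1$-consistent for every distribution with a bounded response (Stone, 1977). Regressing $A$, $AY$ and $(1-A)Y$ on $X$ and taking ratios gives (1).

Let $\hat Q$ be the empirical covariate law of the second half. If $Q$ is known, we may instead take $\hat Q=Q$.

**Trimmed evaluation.** Let $\hat o=\min(\hat\pi,1-\hat\pi)$. For $u\in[0,1]$, let $k_u:\mathcal X\to[0,1]$ be the weight that discards the $\hat Q$-fraction $u$ with the smallest $\hat o$, splitting ties proportionally. Thus $k_0=1$, $k_u$ decreases in $u$, and $\int k_u\,d\hat Q=1-u$. Set
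$$\hat W_u(g)=\int k_u\,\hat\tau\,q(\hat\pi,g)\,d\hat Q .$$
For $u_i=i/n$, $i=0,\dots,n$, let $g_i\in\mathcal G$ maximize $\hat W_{u_i}$ to within $1/n$. We call $g_0$ the *plug-in learner*. It maximizes a sample-split version of the OR-IPS criterion of Zhao et al.

**Randomization.** Put $M_{ij}=\hat W_{u_i}(g_i)-\hat W_{u_i}(g_j)$. By linear programming, find a probability vector $\hat w$ minimizing
$$\max_i\Big\{\sum_jM_{ij}w_j-S(\phi,u_i)\Big\}. \tag{2}$$
Return $g_j$ with probability $\hat w_j$.

**Theorem 1.** *Suppose that $\hat Q=Q$ or that $\mathcal G$ is a GC class. For any forecasts $\phi_n$, which may depend on the data, and every $P\in\mathcal M(Q)$, this learner satisfies*
$$E_PR_P(\hat g_n)\le E_P\,S(\phi_n,\kappa(P))+o(1).$$
*If in addition $\|\hat\pi-\pi\|_{L_1(Q)}=o_p(t_n)$ for a known positive sequence $t_n\to0$, then the forecast $\phi_n=1_{[\hat\kappa,1]}$ with $\hat\kappa=\hat Q(\hat o\le t_n)$ gives $\bar R(P)=0$.*

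Consistency would thus follow from estimating the single number $\kappa(P)$. A known nuisance rate, however slow, makes this possible. We next determine what is achievable without one.

## 4 Asymptotic Limits of Policy Learning

Throughout this section $Q$ is atomless. All lower bounds hold even if the learner is told $Q$, $\mu_0$ and $\mu_1$.

### 4.1 The Exact Limiting Regret

Fix $0<\bar\kappa\le1/2$. For a given learner, let
$$r_0=\sup\{\bar R(P):P\in\mathcal M_c(Q),\ \inf_x o(x)>0\},$$
$$r_1=\sup\{\bar R(P):P\in\mathcal M_c(Q),\ \kappa(P)\le\bar\kappa\}.$$
In both quantities the limit in $n$ is taken before the supremum over $P$.

**Theorem 2.** *Suppose that $\mathcal G$ is a GC class containing all constant functions.*

*(i) Every learner satisfies $\sqrt{r_0}+\sqrt{r_1}\ge\sqrt{\bar\kappa}$.*

*(ii) For $\theta\in[1/2,1]$, take $\phi=\theta$ on $[0,\bar\kappa]$ and $\phi=1$ elsewhere. The learner of Section 3 then has $r_0=(1-\theta)^2\bar\kappa$ and $r_1=\theta^2\bar\kappa$. The same holds with $\mathcal M(Q)$ in place of $\mathcal M_c(Q)$.*

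Since $r_0\le r_1$, the smallest possible $r_1$ is $\bar\kappa/4$. A learner that is consistent whenever positivity holds has $r_1\ge\bar\kappa$.

*Remark 1.* If $Q$ is uniform, a histogram estimator is uniformly consistent for every continuous $\pi$. With $\mu_0,\mu_1$ given, the nuisance condition in Theorem 4 of Zhao et al. then holds throughout $\mathcal M_c(Q)$. Still, no learner over the log-linear class is consistent throughout this model.

*Remark 2.* Consider instead the choice between treating everyone and treating no one. A violation mass $\bar\kappa$ confines the average effect to an interval of length $\bar\kappa$. If that interval is $[-a,b]$ with $a,b\ge0$, the minimax regret is $ab/(a+b)$ (Manski, 2007), whose largest value is $\bar\kappa/4$. Incremental policies restore identification, but their worst-case limiting regret is the same.

The lower bound compares two situations. In the first, a region has a small propensity score $s$. In the second, a finely scattered fraction $\epsilon$ of the region has score $s/\epsilon$ and the rest has score zero. A large tilt treats the whole region in the first case and almost none of it in the second. At any given sample size, a fine enough scattering makes the two indistinguishable. Baire's theorem turns this into a statement about fixed distributions.

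Theorem 1 can also be sharp at all violation masses simultaneously.

**Theorem 3.** *Let $Q$ be uniform on $[0,1]^2$, and let $\mathcal G$ consist of all tilts depending only on the first covariate. Let $r:[0,\bar\kappa]\to\mathbb R$ be continuous. The following are equivalent:*

*(i) Some learner has $\bar R(P)\le r(\kappa(P))$ for all $P\in\mathcal M_c(Q)$ with $\kappa(P)\le\bar\kappa$.*

*(ii) Some forecast $\phi$ has $S(\phi,u)\le r(u)$ for all $u\in[0,\bar\kappa]$.*

### 4.2 Classes That Can Be Learned

For an arbitrary class $\mathcal G$ and a Borel set $B$, define
$$\nu^\pm(B)=\lim_{t\to\infty}\sup_{g\in\mathcal G}Q(B\cap\{\pm g>t\}).$$
These set functions are monotone, subadditive and bounded by $Q$. Their null sets are therefore closed under countable unions. Let $K^\pm$ be the complement of a $\nu^\pm$-null set of maximal $Q$-measure. Brannath and Schachermayer (1999) use a decomposition of this kind for convex sets of random variables.

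Informally, $K^+$ is where the class can force treatment, and $K^-$ is where it can force control. Allowing arbitrary adjustments in those directions gives the enlarged class
$$\mathcal G^\sharp=\{g+h:\ g\in\mathcal G,\ h\text{ a tilt with }h\le0\text{ off }K^+\text{ and }h\ge0\text{ off }K^-\}.$$
Call $\mathcal G$ *saturated* if $\sup_{\mathcal G^\sharp}V=\sup_{\mathcal G}V$ for every $P\in\mathcal M(Q)$.

**Theorem 4.** *For a known atomless $Q$ and any nonempty class $\mathcal G$, the following are equivalent:*

*(i) Some learner is consistent at every $P\in\mathcal M_c(Q)$.*

*(ii) $\mathcal G$ is saturated.*

*(iii) The plug-in learner with $\hat Q=Q$ is consistent at every $P\in\mathcal M(Q)$.*

**Corollary 1.** *(i) A GC class satisfies these conditions if and only if $\sup_{g\in\mathcal G}Q(|g|>t)\to0$ as $t\to\infty$.*

*(ii) A class containing all constants satisfies them if and only if the indicator of every Borel set lies in the $L_1(Q)$-closure of $\{\sigma(g):g\in\mathcal G\}$.*

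Part (i) gives the exact boundedness condition that a positivity-free consistency theorem for GC classes needs. Part (ii) says that a class containing the constants can be learned only if it approximates every deterministic rule.

Learnability is therefore not monotone in the class. Log-linear tilts with bounded coefficients can be learned, the full log-linear class cannot, and the class of all tilts can. Other learnable classes exist as well. For example, adding all nonnegative tilts to a uniformly bounded class gives $\mathcal G^\sharp=\mathcal G$.

### 4.3 Budget and Fairness Constraints

Let $\zeta:\mathcal X\to\{-1,1\}$ be measurable and put $c(g)=|\int\zeta\,d_g\,dQ|$. When $\zeta\equiv1$, the constraint $c(g)\le b$ is a budget. When $\zeta$ labels two groups of equal size, it is demographic parity with tolerance $2b$. We charge for both lost value and constraint violation:
$$\Lambda_P(g)=\Big\{\sup_{h:\,c(h)\le b}V(h)-V(g)\Big\}_++\{c(g)-b\}_+ .$$
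The first term is zero if no tilt is feasible.

**Proposition 1.** *Let $\mathcal G$ contain all tilts, and let $0<b<Q(\zeta=1)$. Every learner satisfies*
$$\sup_{P\in\mathcal M_c(Q)}\limsup_{n\to\infty}E_P\Lambda_P(\hat g_n)\ge\tfrac14\min\{b,\ Q(\zeta=1)-b\}.$$

## 5 Discussion

Rate conditions on nuisance estimators are usually introduced to obtain root-$n$ inference. For unbounded incremental policies, they already matter for consistency. Without constraints, there are two remedies for a GC class: bound the tilts, or assume a rate for $\hat\pi$ and trim accordingly.

Our lower bounds use continuous propensity scores with no common modulus of continuity. They do not apply to Hölder or parametric models that supply a rate. We have not determined the exact constant for $\bar\kappa>1/2$, or the full set of attainable profiles for the log-linear class. Theorem 4 takes $Q$ as known, whereas the learner attaining the frontier in Theorem 2 does not need it.

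# SUPPLEMENTARY MATERIAL

Besides Baire's theorem and the minimax theorem, we use three standard results.

- **Preservation** (van der Vaart and Wellner, 2000). A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli, provided the resulting class has an integrable envelope.
- **Lusin's theorem.** A measurable function from $\mathcal X$ to a compact interval agrees, outside a set of arbitrarily small $Q$-measure, with a continuous function into that interval.
- **Lyapunov's theorem.** If $Q$ is atomless, any Borel set can be split into two parts on which each of finitely many given integrable functions has equal integrals.

## A Proof of Theorem 1

For either choice of $\hat Q$, a nonnegative function $\psi$ determined by the first half of the sample satisfies $E\int\psi\,d\hat Q=E\psi(X)$, where $X\sim Q$ is independent of the data.

**Step 1: evaluation on the overlap region.** We show that
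$$\sup_{g\in\mathcal G}\Big|\int_U\hat\tau\,q(\hat\pi,g)\,d\hat Q-W_U(g)\Big|=o_p(1). \tag{3}$$
On $U$, for every $g$,
$$|\hat\tau q(\hat\pi,g)-\tau q(\pi,g)|\le|\hat\tau-\tau|+\min\{1,|\operatorname{logit}\hat\pi-\operatorname{logit}\pi|\}.$$
By (1) and bounded convergence, the $\hat Q$-integral of the right side over $U$ is $o_p(1)$. This proves (3) when $\hat Q=Q$.

Otherwise, note that
$$q(\pi,g)=\frac{\pi\sigma(g)}{\pi\sigma(g)+(1-\pi)\{1-\sigma(g)\}}.$$
For $0<t<1/2$, the function $1\{o\ge t\}\tau q(\pi,g)$ is thus a continuous function of $\sigma(g)$ and two fixed functions, namely $1\{o\ge t\}\tau$ and $\pi$ clipped to $[t,1-t]$. By preservation, these functions form a Glivenko–Cantelli class. The rest of $U$ has mass $Q(0<o<t)+o_p(1)$ under both measures. Letting $t\downarrow0$ gives (3).

**Step 2: trimming the correct fraction.** Write $\kappa=\kappa(P)$. For $t>0$,
$$E\,\hat Q\big(U\,\triangle\,\{\hat o>t\}\big)\le e_n(t):=Q(0<o\le2t)+\Pr\{|\hat\pi(X)-\pi(X)|>t\}.$$
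Let $\hat u=\hat Q(\hat o\le t)$. Since $E|\hat Q(U)-Q(U)|\to0$, we have, uniformly in $t$,
$$E|\hat u-\kappa|\le e_n(t)+o(1). \tag{4}$$
Also $k_{\hat u}=1\{\hat o>t\}$ holds $\hat Q$-almost everywhere, and $\int|k_u-k_v|\,d\hat Q=|u-v|$.

Choose $i^*$ with $|u_{i^*}-\kappa|\le1/n$. Then
$$E\int|k_{u_{i^*}}-1_U|\,d\hat Q\le2e_n(t)+o(1).$$
Let $n\to\infty$ and then $t\downarrow0$. Together with (3), this shows that the bounded variable $\Delta_n=\sup_{g\in\mathcal G}|\hat W_{u_{i^*}}(g)-W_U(g)|$ satisfies $E\Delta_n\to0$.

**Step 3: randomization.** For all $i,j$,
$$M_{ij}+M_{ji}=\int(k_{u_i}-k_{u_j})\,\hat\tau\,\{q(\hat\pi,g_i)-q(\hat\pi,g_j)\}\,d\hat Q\le|u_i-u_j|.$$
Let $v$ be a probability vector and $F(t)=\sum_iv_i1\{u_i\le t\}$. Then
$$v^\top Mv\le\frac12\sum_{i,j}v_iv_j|u_i-u_j|=\int_0^1F(1-F),$$
whereas, for every forecast $\phi$,
$$\sum_iv_iS(\phi,u_i)=\int_0^1F(1-F)+\int_0^1(\phi-F)^2. \tag{5}$$
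By the minimax theorem, the minimum of (2) equals
$$\max_v\min_w\Big\{v^\top Mw-\sum_iv_iS(\phi,u_i)\Big\}.$$
Taking $w=v$ shows that it is at most zero.

Now $R_P(g_j)\le M_{i^*j}+1/n+2\Delta_n$, and $S(\phi,\cdot)$ is 1-Lipschitz. Hence
$$\sum_j\hat w_jR_P(g_j)\le S(\phi_n,\kappa)+2/n+2\Delta_n .$$
Taking expectations proves the first claim.

For the second claim, $S(1_{[\hat\kappa,1]},\kappa)=|\hat\kappa-\kappa|$. Markov's inequality, applied conditionally on $\hat\pi$, gives $e_n(t_n)\to0$. The claim follows from (4). ∎

## B Two Lemmas

Write $R_{\pi,\tau}$ for the regret under $P_{\pi,\tau}$. It equals $\sup_{h\in\mathcal G}\int\tau(d_h-d_g)\,dQ$, and the integrand lies in $[-1,1]$. So if $(\pi,\tau)$ and $(\pi',\tau')$ agree outside a set of measure $\lambda$, then
$$\sup_g|R_{\pi,\tau}(g)-R_{\pi',\tau'}(g)|\le2\lambda,\qquad|\kappa(P_{\pi,\tau})-\kappa(P_{\pi',\tau'})|\le\lambda. \tag{6}$$

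Let $\mathcal C$ be the set of continuous functions $\mathcal X\to[0,1]$. The first lemma transfers a bound that holds under changes of $\pi$ on small sets to small changes of $\pi$ everywhere.

**Lemma 1.** *Let $Q$ be atomless and fix $\tau$. Let $f_n$ be possibly randomized statistics of $n$ observations with $|f_n|\le1$, and let $\Phi_n(\pi)$ be their means under $P_{\pi,\tau}$. Let $\pi_0:\mathcal X\to[0,1]$ be measurable, $\lambda>0$ and $\alpha\in\mathbb R$. Suppose that*
$$\limsup_n\Phi_n(\pi)<\alpha\quad\text{for all }\pi\in\mathcal C\text{ with }Q(\pi\ne\pi_0)<\lambda .$$
*Then there are $\pi^*\in\mathcal C$ with $Q(\pi^*\neq\pi_0)<\lambda$, a number $s^*\in(0,1)$ and an integer $N$ such that*
$$\Phi_n\big((1-s)\pi^*+s\pi'\big)\le\alpha\quad\text{for all }n\ge N,\ s\in[0,s^*],\ \pi'\in\mathcal C .$$

*Proof.* Give $\mathcal C$ the metric
$$\rho(\pi,\pi')=\|\pi-\pi'\|_\infty+Q(\pi\ne\pi').$$
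This metric is complete. Indeed, a Cauchy sequence $\pi_k$ has a uniform limit $\pi\in\mathcal C$, and Fatou's lemma gives $Q(\pi_k\ne\pi)\le\liminf_lQ(\pi_k\ne\pi_l)$.

Bounding total variation gives
$$|\Phi_n(\pi)-\Phi_n(\pi')|\le2n\|\pi-\pi'\|_{L_1(Q)}. \tag{7}$$
Thus the sets $\mathcal C_N=\{\pi\in\mathcal C:\Phi_n(\pi)\le\alpha\text{ for all }n\ge N\}$ are closed. They cover the open set $\mathcal U=\{\pi\in\mathcal C:Q(\pi\ne\pi_0)<\lambda\}$, which is nonempty by Lusin's theorem. By Baire's theorem, some $\mathcal C_N\cap\mathcal U$ contains an open ball with center $\pi^*$ and radius $4\epsilon$, where $0<\epsilon<1$.

Set $s^*=\epsilon^2$, and fix $n\ge N$, $s\le s^*$ and $\pi'\in\mathcal C$. For a Borel set $B$, put
$$\pi_B=\pi^*+1_B\,\frac s\epsilon\,(\pi'-\pi^*).$$
This function takes values in $[0,1]$ and is uniformly within $\epsilon$ of $\pi^*$.

Suppose $Q(B)\le2\epsilon$. Replace $1_B$ by a member of $\mathcal C$ that differs from it on a set of measure less than $\epsilon$. The resulting function lies in the ball. Such functions approximate $\pi_B$ in $L_1(Q)$, so (7) gives $\Phi_n(\pi_B)\le\alpha$.

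Partition $\mathcal X$ into $J$ sets of measure $1/J$, and include each in $B$ independently with probability $\epsilon$. Chebyshev's inequality gives $\Pr\{Q(B)>2\epsilon\}\le1/(\epsilon J)$. Therefore $\limsup_{J\to\infty}E_B\Phi_n(\pi_B)\le\alpha$.

When $X_1,\dots,X_n$ lie in distinct cells, the variables $1_B(X_i)$ are independent. The likelihood of observation $i$ is affine in $\pi_B(X_i)$. On this event, the sample likelihood averaged over $B$ is therefore exactly the likelihood for $(1-s)\pi^*+s\pi'$. The event fails with probability at most $\binom n2/J$ under either law, so
$$\big|E_B\Phi_n(\pi_B)-\Phi_n((1-s)\pi^*+s\pi')\big|\le n^2/J .$$
Let $J\to\infty$. ∎

Both $Q$ and $\tau$ are fixed in Lemma 1. This is why our lower bounds allow the learner to know them.

**Lemma 2.** *Let $Q$ be atomless and $\mathcal G$ a GC class. For any $\lambda>0$, every Borel set has a partition into $H$ and $C$ with $Q(H)=Q(C)$ and*
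$$\sup_{g\in\mathcal G}\Big|\int_H\sigma(g)\,dQ-\int_C\sigma(g)\,dQ\Big|\le\lambda .$$

*Proof.* By preservation, $\{|\sigma(g)-\sigma(h)|:g,h\in\mathcal G\}$ is Glivenko–Cantelli. So for some finite sample, all empirical $L_1$ distances in $\sigma(\mathcal G)$ are within $\lambda/2$ of the $L_1(Q)$ distances. A bounded class is totally bounded on a finite sample. Hence $\sigma(\mathcal G)$ has a finite $\lambda$-net in $L_1(Q)$. Apply Lyapunov's theorem to this net and the constant function $1$. ∎

## C Proof of Theorem 2

Fix $\theta\in(0,1)$, $0<v<\bar\kappa$ and $0<\lambda<\bar\kappa-v$. Apply Lemma 2 to a set of measure $2v$, obtaining $H$ and $C$. For $s\in[0,1)$, define
$$\tau_0=1_H-\theta1_C,\qquad \pi_s=\tfrac s2\,1_H+\tfrac12\,1_{H^c},\qquad z(g)=\int_C\sigma(g)\,dQ .$$

For $s=0$, we have $W_{\mathcal X}(g)=-\theta z(g)$, and constant tilts tending to $-\infty$ approach the supremum $0$.

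For $s>0$, the inequality $q(s/2,g)\le\sigma(g)$ gives $W_{\mathcal X}(g)\le(1-\theta)z(g)+\lambda$. Constant tilts tending to $+\infty$ approach the value $(1-\theta)v$. Thus
$$R_{\pi_0,\tau_0}(g)=\theta z(g),\qquad R_{\pi_s,\tau_0}(g)\ge(1-\theta)\{v-z(g)\}-\lambda\quad(s>0). \tag{8}$$

Choose a continuous $\tau$ with $Q(\tau\ne\tau_0)<\lambda$. If $\pi\in\mathcal C$ and $Q(\pi\ne\pi_0)<\lambda$, then $\kappa(P_{\pi,\tau})\le\bar\kappa$. By (6) and (8), under $P_{\pi,\tau}$,
$$\limsup_n\theta E z(\hat g_n)\le r_1+4\lambda .$$

Apply Lemma 1 with $\alpha=r_1+5\lambda$ and $\pi'\equiv1/2$. It gives $\tilde\pi=(1-s)\pi^*+s/2$, with $s>0$, such that under $P_{\tilde\pi,\tau}$,
$$\theta Ez(\hat g_n)\le r_1+5\lambda\quad\text{for all large }n .$$
The function $\tilde\pi$ takes values in $[s/2,1-s/2]$ and agrees with $\pi_s$ outside a set of measure $\lambda$. By (6), (8) and the definition of $r_0$, under the same distribution,
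$$\limsup_n(1-\theta)\{v-Ez(\hat g_n)\}\le r_0+5\lambda .$$
Combining these inequalities,
$$v\le\frac{r_1+5\lambda}{\theta}+\frac{r_0+5\lambda}{1-\theta}.$$
Let $\lambda\downarrow0$ and $v\uparrow\bar\kappa$. The infimum of the right side over $\theta$ is then $(\sqrt{r_0}+\sqrt{r_1})^2$, which proves (i).

The forecast in (ii) has $S(\phi,u)=\theta^2u+(1-\theta)^2(\bar\kappa-u)$ for $u\le\bar\kappa$. Theorem 1 gives $r_0\le(1-\theta)^2\bar\kappa$ and $r_1\le\theta^2\bar\kappa$, even over $\mathcal M(Q)$. Part (i) forces equality. ∎

## D Proof of Theorem 3

Theorem 1 with $\hat Q=Q$ shows that (ii) implies (i). Assume (i).

Fix $\bar\kappa>u_0>\dots>u_m\ge0$ and probability weights $w_0,\dots,w_m$ on these points, with distribution function $F$. We first prove
$$\sum_iw_ir(u_i)\ge\int_0^1F(1-F). \tag{9}$$

**Step 1: a nested family of problems.** For $1\le j\le m$, put $D_j=u_{j-1}-u_j$ and $F_j=\sum_{i\ge j}w_i$. Take disjoint intervals $I_j\subset[0,1]$ of lengths $2D_j$. Let $H_j=I_j\times[0,1/2]$ and $C_j=I_j\times(1/2,1]$. Take a further disjoint set $Z$ of measure $u_m$. There is room because $2u_0<1$. Define
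$$\tau_0=\sum_j(1_{H_j}-F_j1_{C_j}),\qquad z_j(g)=\int_{C_j}\sigma(g)\,dQ=\int_{H_j}\sigma(g)\,dQ .$$

Let $\pi_i$ equal $0$ on $Z\cup\bigcup_{j>i}H_j$ and $1/2$ elsewhere. Say that $\pi$ has *type $i$* if it is a convex combination of $\pi_0,\dots,\pi_i$ with positive weights. Such a $\pi$ has violation mass $u_i$. It equals $1/2$ on every $C_j$ and lies in $(0,1/2]$ on $H_1,\dots,H_i$.

Arguing as for (8) on each interval, every $\pi$ of type $i$ satisfies
$$R_{\pi,\tau_0}(g)\ge L_i(g):=\sum_{j\le i}(1-F_j)\{D_j-z_j(g)\}+\sum_{j>i}F_jz_j(g).$$
Here $0\le L_i\le1$, and for every $g$,
$$\sum_iw_iL_i(g)=\sum_jD_jF_j(1-F_j)=\int_0^1F(1-F). \tag{10}$$

**Step 2: repeated use of Lemma 1.** Fix $\epsilon>0$. Take $\lambda>0$ small and a continuous $\tau$ with $Q(\tau\ne\tau_0)<\lambda$. Starting from the identity map $\Gamma_0$ on $\mathcal C$, we construct
$$\Gamma_{i+1}\pi=\Gamma_i\{(1-s_i)\pi_i^*+s_i\pi\},\qquad i=0,\dots,m,$$
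with $s_i\in(0,1)$, $\pi_i^*\in\mathcal C$ and $Q(\pi_i^*\ne\pi_i)<\lambda$. We require that, for all large $n$ and all $\pi\in\mathcal C$,
$$E_{P_{\Gamma_{i+1}\pi,\tau}}L_i(\hat g_n)\le r(u_i)+\epsilon . \tag{11}$$

Suppose $\Gamma_i$ has been constructed. If $\pi\in\mathcal C$ and $Q(\pi\ne\pi_i)<\lambda$, then $\Gamma_i\pi$ agrees with a function of type $i$ outside a set of measure $(i+1)\lambda$. By (6), assumption (i) and continuity of $r$,
$$\limsup_nE_{P_{\Gamma_i\pi,\tau}}L_i(\hat g_n)<r(u_i)+\epsilon .$$
How small $\lambda$ must be depends only on $r$, $\epsilon$, $\bar\kappa$ and $u_0,\dots,u_m$.

We can write $\Gamma_i\pi=(1-a)\bar\pi+a\pi$ for fixed $a\in(0,1]$ and $\bar\pi\in\mathcal C$. A sample from $P_{\Gamma_i\pi,\tau}$ is obtained from a sample from $P_{\pi,\tau}$ by replacing each observation, independently with probability $1-a$, by a draw from $P_{\bar\pi,\tau}$. The last expectation is therefore the mean of a randomized statistic under $P_{\pi,\tau}$. Lemma 1 supplies $\pi_i^*$ and $s_i$ satisfying (11).

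The sets $\Gamma_i\mathcal C$ decrease with $i$. At any member of $\Gamma_{m+1}\mathcal C$, all the inequalities (11) hold together for large $n$. Average them with weights $w_i$, use (10), and let $\epsilon\downarrow0$. This proves (9).

**Step 3: recovering the forecast.** Forecasts form a convex, weakly compact subset of $L_2[0,1]$. Each $S(\cdot,u)$ is convex and weakly lower semicontinuous. The minimax theorem, (5) and (9) give
$$\min_\phi\max_i\{S(\phi,u_i)-r(u_i)\}=\max_w\Big\{\int_0^1F(1-F)-\sum_iw_ir(u_i)\Big\}\le0 .$$
The weakly compact sets $\{\phi:S(\phi,u)\le r(u)\}$, for $0\le u<\bar\kappa$, thus have the finite intersection property. Any common element satisfies (ii), including at $u=\bar\kappa$ by continuity. ∎

## E Proof of Theorem 4

Clearly (iii) implies (i).

### E.1 Saturation implies consistency

Let $\hat g$ be the plug-in learner, and fix $g\in\mathcal G$. Put $Z_0=\{\pi=0\}$ and $Z_1=\{\pi=1\}$. Define
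$$g^\sharp=\begin{cases}\max(g,\hat g)&\text{on }Z_0\cap K^+,\\ \min(g,\hat g)&\text{on }Z_1\cap K^-,\\ g&\text{elsewhere.}\end{cases}$$
Then $g^\sharp\in\mathcal G^\sharp$. Saturation, applied to $P_{\hat\pi,\hat\tau}$, gives
$$\int\hat\tau q(\hat\pi,\hat g)\,dQ\ge\int\hat\tau q(\hat\pi,g^\sharp)\,dQ-1/n. \tag{12}$$

On $Z_0\cap K^+$, we have $|q(\hat\pi,g^\sharp)-q(\hat\pi,\hat g)|\le q(\hat\pi,g)$. The integral of this bound is $o_p(1)$ by (1), because $g$ is fixed. On the rest of $Z_0$, for every $t$,
$$\sup_{h\in\mathcal G}\int_{Z_0\setminus K^+}q(\hat\pi,h)\,dQ\le\sup_{h\in\mathcal G}Q(\{h>t\}\setminus K^+)+\int_{Z_0}q(\hat\pi,t)\,dQ .$$
The last term is $o_p(1)$, and the preceding term tends to zero as $t\to\infty$. The same arguments apply on $Z_1$ with $1-q$ in place of $q$.

Hence the contributions of $U^c$ to the two sides of (12) differ by $o_p(1)$. Since $g^\sharp=g$ on $U$, equation (3) gives $W_U(\hat g)\ge W_U(g)-o_p(1)$. As $g$ was arbitrary and regret is bounded, (iii) follows.

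### E.2 Consistency implies saturation

**Step 1: one tilt serves two objectives.** Let $T$ and $B$ be disjoint Borel sets. For measurable $\pi_T:T\to(0,1)$ and $\tau_T:T\to[-1,1]$, put
$$J(g)=\int_T\tau_T\,q(\pi_T,g)\,dQ .$$
We claim that for all $\theta\in(0,1)$ and $t\in\mathbb R$, some $g\in\mathcal G$ satisfies
$$J(g)\ge\sup_{\mathcal G}J-\theta,\qquad Q(B\cap\{g>t\})\ge\nu^+(B)-4\theta . \tag{13}$$

Set $\pi_s=\pi_T1_T+s1_B$, $\tau_0=\theta\tau_T1_T+1_B$ and $\lambda=\theta^2/12$. Then
$$R_{\pi_0,\tau_0}(g)=\theta\Big\{\sup_{\mathcal G}J-J(g)\Big\}.$$
For $s\in(0,1)$, we have $\sup_{h\in\mathcal G}\int_Bq(s,h)\,dQ\ge\nu^+(B)$. Since $|J|\le1$,
$$R_{\pi_s,\tau_0}(g)\ge\nu^+(B)-2\theta-Q(B\cap\{g>t\})-q(s,t).$$

Choose continuous $\tau$ and $\pi'$ that differ from $\tau_0$ and $\pi_1$, respectively, on sets of measure less than $\lambda$. By consistency and (6), Lemma 1 applies to $f_n=R_{\pi_0,\tau_0}(\hat g_n)$ with $\alpha=5\lambda$.

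Take $s\in(0,s^*]$ with $q(s,t)\le\theta$, and put $\tilde\pi=(1-s)\pi^*+s\pi'$. The pair $(\tilde\pi,\tau)$ agrees with $(\pi_s,\tau_0)$ outside a set of measure $3\lambda$, and the learner is consistent at $P_{\tilde\pi,\tau}$. Under this distribution, for large $n$,
$$E R_{\pi_0,\tau_0}(\hat g_n)\le5\lambda,\qquad E R_{\pi_s,\tau_0}(\hat g_n)\le7\lambda .$$
Both regrets are nonnegative, so some $g\in\mathcal G$ makes both at most $12\lambda=\theta^2$. This proves (13).

**Step 2: $\nu^+(B)=Q(B)$ for $B\subset K^+$.** Let $m_t(B)=\sup_{g\in\mathcal G}\int_B\sigma(g-t)\,dQ$. For $t>0$,
$$\sigma(t)1\{g>2t\}\le\sigma(g-t)\le1\{g>t/2\}+\sigma(-t/2).$$
Thus $m_t(B)\to\nu^+(B)$ as $t\to\infty$.

Apply (13) with $\pi_T=\sigma(-t)$ and $\tau_T=1$, letting its threshold tend to infinity and $\theta$ to zero. For disjoint $T$ and $B$, this gives
$$m_t(T\cup B)\ge m_t(T)+\nu^+(B). \tag{14}$$
Letting $t\to\infty$ shows that $\nu^+$ is superadditive. It is also subadditive and bounded by $Q$, so it is a measure with a density relative to $Q$. By the definition of $K^+$, that density is positive almost everywhere on $K^+$.

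Choose $g_t\in\mathcal G$ such that $T_t=\{g_t>2t\}$ has $Q(T_t)\ge\nu^+(\mathcal X)-1/t$. By (14),
$$0\le\nu^+(T_t^c)\le m_t(\mathcal X)-\sigma(t)\{\nu^+(\mathcal X)-1/t\}\longrightarrow0 .$$
Positivity of the density implies $Q(K^+\setminus T_t)\to0$. Hence $\nu^+(B)=Q(B)$ for every Borel $B\subset K^+$.

Exchanging the treatment labels gives Steps 1 and 2 for $-g$, $\nu^-$ and $K^-$.

**Step 3: saturation.** Fix $P\in\mathcal M(Q)$ and put
$$B^+=U\cap K^+\cap\{\tau>0\},\qquad B^-=U\cap K^-\cap\{\tau<0\},\qquad T=U\setminus(B^+\cup B^-).$$
By Steps 1 and 2, some sequence in $\mathcal G$ approaches $\sup_{\mathcal G}W_T$ and tends to $+\infty$ in measure on $B^+$. Likewise, some sequence approaches $\sup_{\mathcal G}W_{T\cup B^+}$ and tends to $-\infty$ in measure on $B^-$. Therefore
$$\sup_{\mathcal G}W_U\ge\sup_{\mathcal G}W_{T\cup B^+}\ge\sup_{\mathcal G}W_T+\int_{B^+}\tau\,dQ .$$
For $g+h$ as in the definition of $\mathcal G^\sharp$, we have $\tau h\le0$ on $T$. Monotonicity of $q$ gives
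$$W_U(g+h)\le W_T(g)+\int_{B^+}\tau\,dQ\le\sup_{\mathcal G}W_U .$$
Thus $\mathcal G$ is saturated. ∎

## F Proof of Corollary 1

(i) The boundedness condition says exactly that $K^+$ and $K^-$ are null. In that case $\mathcal G^\sharp=\mathcal G$ up to null sets.

Conversely, suppose $Q(K^+)>0$; the other case is symmetric. Fix $g\in\mathcal G$ and let $\gamma=\int_{K^+}\{1-\sigma(g)\}\,dQ>0$. Split $K^+$ by Lemma 2 with $\lambda<\gamma/3$, and take $\pi\equiv1/2$ and $\tau=1_H-1_C$. Then $\sup_{\mathcal G}W_{\mathcal X}\le\lambda$. However, $g+t1_H\in\mathcal G^\sharp$ for $t\ge0$, and
$$\lim_{t\to\infty}W_{\mathcal X}(g+t1_H)=Q(H)-\int_C\sigma(g)\,dQ\ge\frac{\gamma-\lambda}2>\lambda .$$
So $\mathcal G$ is not saturated.

(ii) Here we may take $K^+=K^-=\mathcal X$, so $\mathcal G^\sharp$ contains every tilt. For $\pi\equiv1/2$ and $\tau=1_B-1_{B^c}$,
$$W_{\mathcal X}(g)=Q(B)-\|\sigma(g)-1_B\|_{L_1(Q)} .$$
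Saturation therefore implies the approximation property.

Conversely, given $P$, choose $g_k\in\mathcal G$ with $\sigma(g_k)\to1\{\tau>0\}$ in $L_1(Q)$. Then $W_U(g_k)\to\int_U\tau_+\,dQ$, which no tilt can exceed. ∎

## G Proof of Proposition 1

Let $\Sigma=\{\zeta=1\}$. Choose $H\subset\Sigma$ with $0<v=Q(H)<\min\{b,Q(\Sigma)-b\}$, and define
$$\pi_s=\tfrac s21_H+\tfrac121_{H^c},\qquad\tau_0=\zeta-\tfrac121_{\Sigma\setminus H},\qquad z(g)=\int_{\Sigma\setminus H}\sigma(g)\,dQ .$$
Under $P_{\pi_s,\tau_0}$, we have $W_{\mathcal X}(g)=\int\zeta d_g\,dQ-z(g)/2$. This is at most $z(g)/2$ when $s=0$, and at most $c(g)-z(g)/2$ for every $s$.

Let $0<\lambda<(b-v)/3$. Consider $P=P_{\pi,\tau}$, where $(\pi,\tau)$ agrees with $(\pi_s,\tau_0)$ outside a set of measure $2\lambda$. Passing to $P$ changes $c(g)$ by at most $2\lambda$ and $W_{\mathcal X}(g)$ by at most $4\lambda$.

Under $\pi_s$, tilts can approximate the policy that treats exactly a chosen subset of $\Sigma$ of measure $b-3\lambda$, provided that subset lies in the overlap region. Choose it disjoint from $H$ when $s=0$, and containing $H$ when $s>0$. Sufficiently close approximations are feasible under $P$.

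The constrained supremum of $W_{\mathcal X}$ under $P$ is thus at least $b/2-6\lambda$ when $s=0$, and at least $(b+v)/2-6\lambda$ when $s>0$. Consequently,
$$\Lambda_P(g)\ge\begin{cases}\{b-z(g)\}/2-12\lambda,&s=0,\\ \{v-b+z(g)\}/2-12\lambda,&s>0.\end{cases}$$

Let $\bar\Lambda$ be the supremum in the proposition, and fix a continuous $\tau$ with $Q(\tau\ne\tau_0)<\lambda$. The first inequality lets us apply Lemma 1 to $f_n=\{b-z(\hat g_n)\}/2$ with $\alpha=\bar\Lambda+13\lambda$.

At $\tilde\pi=(1-s^*)\pi^*+s^*/2$, we obtain $Ef_n\le\bar\Lambda+13\lambda$ for large $n$. The second inequality applies at this same distribution and gives
$$\limsup_n\,(v/2-Ef_n)\le\bar\Lambda+12\lambda .$$
Hence $v/2\le2\bar\Lambda+25\lambda$. Let $\lambda\downarrow0$, and then let $v$ increase to $\min\{b,Q(\Sigma)-b\}$. ∎
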